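\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\step}[1]{\medskip\noindent\texttt{#1}\ }

\title{Tron on Expanders and Sparse Random Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Miltzow showed that in the game Tron one player may obtain all but a
constant number of vertices, even on $k$-connected graphs. We give
expansion conditions that rule this out. If any two disjoint sets of $m$
vertices in an $n$-vertex graph are joined by an edge, then each player
can secure $(n-7m)/2$ vertices. Each player can secure a constant
fraction of every edge expander that is nearly regular of large degree,
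or has bounded degree and large girth. On $G(n,c/n)$ the ratio of the
scores under optimal play is, with high probability, asymptotic to the
golden ratio for fixed $0<c<1$, bounded for fixed $c>1$, and
$1+O(\log c/c)$ for large $c$. The main tool is a long-path theorem, with
a sharp expansion threshold, for a walker who cannot backtrack and whose
adversary deletes vertices anywhere in the graph.
\end{abstract}

\section{Introduction}

In the computer game Tron, two light cycles leave walls behind them and
each tries to outlast the other. The version on a graph $G$ has the
following rules. Alice occupies a vertex, and then Bob occupies another
one. From then on they alternately step from their current vertex to a
neighbor that nobody has visited. A player without such a neighbor is
out, and the other one plays on alone. The score of a player is the
number of vertices he or she has visited.

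The game was introduced by Bodlaender \cite{Bod}. It is well behaved on
trees, where Alice wins by at most one vertex \cite{BK} and Bob by at
most a factor of two \cite{Mil}. Weighted trees are treated in
\cite{HRUW}. For general graphs, Miltzow \cite{Mil} proved
PSPACE-completeness and constructed \emph{visages}, graphs on which one
player is imprisoned after a constant number of moves while the other
collects nearly everything. He asked which classes of graphs admit such
constructions. High connectivity ought to give a player room to escape,
but he found $k$-connected visages for every $k$. On the other hand, he
remarked that games on random graphs tend to be even. This leaves open
which property of a graph protects the players.

We show that suitable expansion does. Our main result,
Theorem~\ref{thm:joined}, concerns graphs in which any two disjoint sets
of $m$ vertices are joined by an edge. On such a graph each player can
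hold the lead of the other to $7m$, however large the graph is. No
assumption on degrees or connectivity is needed. The result applies to
sparse random graphs and to graphs with small second eigenvalue, and it
survives the addition of arbitrary edges.

Behind it is a statement about long paths. It is classical that such
graphs \emph{contain} a path through all but $O(m)$ vertices, and that
expanders contain long paths \cite{BKS,FP}. A Tron player needs more. She
can never take back a step, and her opponent sees where she is and
destroys the graph in front of her. Theorem~\ref{thm:escape} handles an
opponent who deletes $b$ arbitrary vertices per move. If all sets of up
to linear size expand by a factor $b+1+\varepsilon$, she builds a path of
linear length. With a factor $b+1-\varepsilon$ she may be trapped after
$O(\log n)$ moves.

A second method deals with arbitrarily weak constant edge expansion. It
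gives both players a linear score, provided the graph is nearly regular
of large degree (Theorem~\ref{thm:degree}) or has bounded degree and
large girth (Theorem~\ref{thm:girth}). Finally, in
Theorem~\ref{thm:random} we follow the game through the evolution of
$G(n,c/n)$. For $c<1$ Bob wins by the golden ratio. For $c>1$ both
players secure linearly many vertices, and their shares tend to one half
as $c$ grows. The last two statements are competitive versions of the
long-path theorem of Ajtai, Koml\'os and Szemer\'edi \cite{AKS}.

Related games are Conway's angel problem \cite{Con}, the
PathWalker--Breaker game on the complete graph of Espig, Frieze,
Krivelevich and Pegden \cite{EFKP}, and the component games on regular
graphs of Hod and Naor \cite{HN}. In the last two the adversary removes
edges, and in \cite{HN} the builder may continue from any vertex. We
credit borrowed techniques where we use them.

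\section{Basic Observations}

Graphs are finite and simple and have at least two vertices. The vertex
set of $G$ is $V$, and $n=|V|$. For $S\subseteq V$ let $\Gamma(S)$ be the
set of vertices with a neighbor in $S$. Note that $\Gamma(S)$ may meet
$S$.

\begin{definition}
Let $\cA$ and $\cB$ be the scores of Alice and Bob. As in \cite{Mil}, the
\emph{outcome} of $G$ is the value of $\cB/\cA$ when Alice plays to
minimize this ratio and Bob plays to maximize it. A player \emph{secures}
$s$ vertices if he or she has a strategy that scores at least $s$ against
every play of the opponent.
\end{definition}

It is convenient to strengthen the opponent, so that we need not keep
track of his position.

\begin{definition}
The \emph{escape game} with \emph{bias} $b\ge1$ is played by a
\emph{devil} and a \emph{runner}, who alternate, the devil first.
Initially all vertices are \emph{free}. The devil deletes at most $b$
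free vertices of his choice. The runner takes one free vertex, which,
except in her first move, must be adjacent to the one she took before.
Deleted and taken vertices are \emph{used}, and no longer free. The game
ends when the runner cannot move.
\end{definition}

\begin{lemma}[Reduction]\label{lem:reduction}
Suppose that the runner has a strategy against bias $b$ with which she
can move whenever fewer than $M$ vertices are used. Then she takes at
least $\lfloor M/(b+1)\rfloor$ vertices. If $b=1$, both Tron players
secure $\lfloor M/2\rfloor$ vertices. If both players secure $s>0$
vertices, the outcome lies between $s/(n-s)$ and $(n-s)/s$.
\end{lemma}

\begin{proof}
Before the runner's $i$-th move at most $(b+1)i-1$ vertices are used.
Either Tron player can regard the other as a devil of bias $1$, who in
Alice's case passes at the beginning. The last claim follows from
$\cA+\cB\le n$.
\end{proof}

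The next example shows how much expansion the runner needs. Steering a
player along a path that runs into itself is an idea of Hod and Naor
\cite{HN}.

\begin{example}[steering]\label{ex:steer}
On every $(b+2)$-regular graph, a devil of bias $b$ stops the runner
after $O(\log n)$ moves.

He passes until she has taken two vertices $v_0,v_1$. Let
$\ell=\lfloor\log_2n\rfloor+1$. More than $n$ non-backtracking walks
begin with $v_0v_1$ and make $\ell$ further steps, so two of them end at
the same vertex. Hence some non-backtracking walk $v_0v_1v_2\dots$ with
at most $2\ell+1$ edges repeats a vertex. Indeed, if both walks are
paths, follow the first until it meets the second again after they have
parted, and return along the second. When the runner is at $v_i$, the
devil deletes her at most $b$ free neighbors other than $v_{i+1}$. So she
has to follow this walk until she is stuck.

For every $\varepsilon>0$ there is $\beta>0$ such that almost every
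$(b+2)$-regular graph satisfies $|\Gamma(S)|\ge(b+1-\varepsilon)|S|$
whenever $|S|\le\beta n$ \cite[Section 4.6]{HLW}. So no expansion factor
below $b+1$ guarantees more than $O(\log n)$ moves.
\end{example}

\section{Extremal Question}

\subsection{The Escape Theorem}

We show that the factor $b+1$ from Example~\ref{ex:steer} is the right
one.

Our hypothesis has the form used by Haxell \cite{Hax} in her refinement
of the tree embedding theorem of Friedman and Pippenger \cite{FP}. As in
those papers, we watch the sets whose expansion has become tight. We
reserve neighbors for endangered vertices in advance, as do Aggarwal et
al.\ \cite{Agg} and Gir\~ao and Hurley \cite{GH}. The difficulty is that
the devil does not respect reservations. When he deletes a reserved
vertex we give up its owner, much as faults are propagated in \cite{LM},
and this may set off a long cascade. The point of the proof is that the
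cascade runs along a single chain. However long it is, it costs the
runner at most one of her options.

\begin{theorem}\label{thm:escape}
Let $b\ge1$ and $1\le m\le n$ be integers and let $M>0$. Suppose that
\begin{align*}
|\Gamma(S)|&\ge(b+1)|S| &&\text{whenever } |S|<m,\\
|\Gamma(S)|&\ge(b+1)|S|+M &&\text{whenever } m\le|S|\le2m.
\end{align*}
Then the runner has a strategy against bias $b$ with which she can move
whenever fewer than $M$ vertices are used.
\end{theorem}

In particular, if $|\Gamma(S)|\ge(b+1+\varepsilon)|S|$ whenever
$|S|\le2m$, she takes at least $\lfloor\varepsilon m/(b+1)\rfloor$
vertices.

\begin{proof}
Put $k=b+1$. The runner maintains a shrinking set $P$, the \emph{pool},
and a growing set $X$ of \emph{served} vertices. When a vertex is served,
it receives $k$ of its neighbors as \emph{children}, and it remains their
\emph{parent} for good. Children are taken out of the pool. So every
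vertex has at most one parent, and pool vertices have none. She also
marks each vertex as \emph{alive} or \emph{dead}. Initially $P=V$,
$X=\emptyset$, and all vertices are alive.

Call a set $S$ \emph{relevant} if it is nonempty and disjoint from $X$,
and $|S\cup X|\le2m$. As long as the number $t$ of used vertices is less
than $M$, she keeps the following properties, which hold initially.
\begin{enumerate}
\item[p1] Used vertices are dead, pool vertices are alive, and all
children of an alive vertex are alive.
\item[p2] $|X|<m$, \ $\Gamma(X)\cap P=\emptyset$, \ and \
$|V\setminus P|\le k|X|+t$.
\item[p3] $|\Gamma(S)\cap P|\ge k|S|$ for every relevant $S$.
\end{enumerate}
She uses two operations.

\step{Serving} Suppose that p3 holds with equality for a relevant set
$S$. All nonempty subsets of $S$ are relevant. So by Hall's theorem we
can partition $\Gamma(S)\cap P$ into sets of $k$ neighbors, one set for
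each vertex of $S$. These become the children. We remove them from $P$
and add $S$ to $X$.

The new children are alive, so p1 persists. Before the operation, p2
gives
\[
|\Gamma(S\cup X)|\le|\Gamma(S)\cap P|+|V\setminus P|
\le k|S\cup X|+t<k|S\cup X|+M .
\]
Hence $|S\cup X|<m$ by hypothesis. The rest of p2 is clear. If $S'$ is
relevant after the operation, then $S\cup S'$ was relevant before it. So
$S'$ has at least $k|S\cup S'|-k|S|=k|S'|$ neighbors in the new pool,
which is p3.

The runner serves sets as long as possible, both at the start and after
every use of a vertex. Thus p3 is \emph{strict} whenever the next vertex
is about to be used.

\step{Killing} Suppose that a vertex $x$ is taken or deleted. If $x$ is
dead, there is nothing to do. Otherwise we kill $x$. If the vertex just
killed has an alive parent, we kill that parent too, and we repeat this
as long as possible. Every killed vertex except the last one had an alive
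parent. This has two consequences.
\begin{enumerate}
\item[(a)] At most one pool vertex is killed.
\item[(b)] A vertex that was dead before the operation loses at most one
alive child.
\end{enumerate}
If a pool vertex was killed, we remove it from $P$. Now p1 holds by
construction, p2 holds since $t$ has grown by one, and p3 holds by (a)
since it was strict before. The deletions of the devil are processed one
at a time.

\step{Strategy} Since $|X|<m\le n$, there is a vertex $v\notin X$. For
every such $v$ the set $\{v\}$ is relevant, so $v$ has a neighbor in the
pool. The runner starts at any pool vertex. From a vertex outside $X$ she
moves to a neighbor in the pool. From a vertex in $X$ she moves to an
alive child. Alive vertices are free, so it remains to show that this
child exists.

Let $v$ be her current vertex. When she entered $v$, it was alive, and
either it had no parent or its parent was her previous vertex, which was
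dead. So her move killed only $v$. If $v$ was already served, all its $k$
children were therefore alive just after her move. If $v$ has been served
since, they were all alive at the moment of serving. In both cases the
devil has since deleted at most $b$ vertices. By (b), at least $k-b=1$
child is still alive.
\end{proof}

\subsection{Joined Graphs}

A graph is \emph{$m$-joined} if there is an edge between any two disjoint
sets of $m$ vertices. Such a graph may be disconnected, and it may have
bounded degree when $m$ is a small constant fraction of $n$.

\begin{theorem}\label{thm:joined}
Let $G$ be $m$-joined. The runner has a strategy against bias $b$ with
which she can move whenever at least $(2b+5)m$ vertices are free. In Tron
each player secures $(n-7m)/2$ vertices, and thereby holds the lead of
the other to $7m$. If $n>7m$, the outcome lies between
\[
\frac{n-7m}{n+7m}\qquad\text{and}\qquad\frac{n+7m}{n-7m}.
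\]
\end{theorem}

\begin{proof}
Put $k=b+1$. We may assume that $n\ge(2b+5)m=(2k+3)m$. We begin with the
usual removal of a badly expanding set. Let $Z$ be a largest set,
possibly empty, with $|Z|\le2m$ and $|\Gamma(Z)\setminus Z|\le k|Z|$. If
$|Z|\ge m$, then fewer than $m$ vertices lie outside $Z\cup\Gamma(Z)$, so
\[
|\Gamma(Z)\setminus Z|>n-m-|Z|\ge2km\ge k|Z|,
\]
a contradiction. Hence $|Z|<m$.

Let $G'=G-Z$. Every set $S$ of fewer than $m$ vertices of $G'$ satisfies
$|\Gamma_{G'}(S)|\ge k|S|$, as otherwise $Z\cup S$ would contradict the
choice of $Z$. If $m\le|S|\le2m$, we apply joinedness to an $m$-element
subset of $S$ and obtain
\[
|\Gamma_{G'}(S)|\ge(n-|Z|)-2m+1\ge k|S|+n-(2k+3)m+1 .
\]
So Theorem~\ref{thm:escape} applies to $G'$ with $M=n-(2b+5)m+1$. The
runner plays in $G'$ and ignores deletions in $Z$. This proves the first
claim. The others follow from Lemma~\ref{lem:reduction}, because
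$\lfloor(n-7m+1)/2\rfloor\ge(n-7m)/2$.
\end{proof}

A bound on the lead in terms of $m$ alone has to be linear, since a
visage with fewer than $2m$ vertices is trivially $m$-joined.

\begin{example}[eigenvalues]
Let $G$ be $d$-regular, with all adjacency eigenvalues but the first at
most $\lambda$ in absolute value. By the expander mixing lemma
\cite{HLW}, two disjoint sets of $m$ vertices are joined by at least
$dm^2/n-\lambda m$ edges. So $G$ is $m$-joined for $m>\lambda n/d$, and
each player can hold the lead of the other to $7\lambda n/d+7$. The
outcome thus tends to $1$ along every sequence of graphs with
$\lambda/d\to0$.
\end{example}

For the escape game, the hypothesis is also necessary.

\begin{example}[two unjoined sets]
Let $S$ and $S'$ be disjoint sets of $m$ vertices with no edge between
them, and let $b\ge2n/m$. The devil deletes only vertices outside
$S\cup S'$. They are all used before the runner has taken $m/2$ vertices.
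From then on she can visit only one of $S$ and $S'$, so more than $m/2$
vertices stay free.

Together with Theorem~\ref{thm:joined} this gives a characterization for
sequences of graphs with $n\to\infty$. The runner can last against every
fixed bias until only $o(n)$ vertices are free if and only if the graphs
are $o(n)$-joined.
\end{example}

\subsection{Expanders of Large Degree}

For Tron, Theorem~\ref{thm:escape} requires small sets to double. We now
allow arbitrarily weak expansion.

\begin{definition}
Let $0<\gamma\le1/2$ and $d\ge1$. A graph with $n$ vertices is a
\emph{$(d,\gamma)$-expander} if its maximum degree is at most $d$, and at
least $\gamma d|S|$ edges leave every set $S$ with $|S|\le\gamma n$.
\end{definition}

If $\gamma n\ge1$, all degrees lie between $\gamma d$ and $d$. This is
what we mean by nearly regular.

The runner will follow a danger function, in the spirit of Erd\H{o}s and
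Selfridge \cite{ES}. We choose it so that she can always lower a
substantial danger by a constant, while one deletion raises the danger of
every other vertex by only $O(1/\sqrt d)$.

\begin{theorem}\label{thm:degree}
Let $G$ be a $(d,\gamma)$-expander with $\sqrt d\ge120(b+1)/\gamma^5$,
and let $\rho=\gamma^{10}/10^4$. The runner has a strategy against bias
$b$ with which she can move whenever at most $\rho n$ vertices are used.
In particular, if $\sqrt d\ge240/\gamma^5$, both Tron players secure
$\lfloor\rho n/2\rfloor$ vertices.
\end{theorem}

\begin{proof}
We may assume that $\gamma n\ge1$. Put $\delta=\gamma^2/2$,
$\alpha=1+\delta/2$ and $\theta=\delta/8$, and note that $\alpha\le5/4$.
For $f\colon V\to\mathbb R$ let $Tf(v)$ be the average of $f$ over the
neighbors of $v$. We use the inner product
$\langle f,g\rangle=\sum_v\deg(v)f(v)g(v)$, for which $\|Tf\|\le\|f\|$.
Call $f$ \emph{small} if it is nonnegative and its support has at most
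$\gamma n$ vertices.

\step{Step 1} We claim that
\begin{equation}\label{eq:small}
\text{if $f$ is small and } f\le\alpha Tf+h,
\text{ then } \|f\|\le2\|h\|/\delta .
\end{equation}
We follow the standard proof of Cheeger's inequality \cite{HLW}.
Expansion of the level sets of $f^2$ and the Cauchy--Schwarz inequality
give
\[
\gamma\|f\|^2\le\sum_{vw\in E}|f(v)^2-f(w)^2|
\le\Big(\sum_{vw\in E}(f(v)-f(w))^2\Big)^{1/2}\sqrt2\,\|f\| .
\]
The last sum equals $\|f\|^2-\langle f,Tf\rangle$. So
$\langle f,Tf\rangle\le(1-\delta)\|f\|^2$, and therefore
$\|f\|^2\le\alpha(1-\delta)\|f\|^2+\|f\|\,\|h\|$. Since
$\alpha(1-\delta)\le1-\delta/2$, this proves \eqref{eq:small}.

\step{Step 2} For $D\subseteq V$ with $|D|\le\rho n$, define $u_0=0$ and
\[
u_{i+1}=\max(0,\ \alpha Tu_i+\one_D-\theta).
\]
This sequence is pointwise nondecreasing. We show by induction that its
members are small. If $u_i$ is small, then
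$u_i\le u_{i+1}\le\alpha Tu_i+\one_D$ and \eqref{eq:small} give
$\|u_i\|\le2\|\one_D\|/\delta$. Hence
$\|\alpha Tu_i+\one_D\|^2\le9d|D|/\delta^2$. Every vertex in the support
of $u_{i+1}$ contributes at least $\gamma d\theta^2$ to the left-hand
side. So the size of this support is at most
\[
\frac{9|D|}{\gamma\delta^2\theta^2}=\frac{9216\,|D|}{\gamma^9}\le\gamma n .
\]
The sequence is therefore bounded, and it converges to a small function
$u_D$, the \emph{danger}, which satisfies
\begin{equation}\label{eq:danger}
u_D=\max(0,\ \alpha Tu_D+\one_D-\theta).
\end{equation}

\step{Step 3} Let $D'=D\cup\{x\}$ have at most $\rho n$ vertices, and put
$g=u_{D'}-u_D$. The iteration is monotone in $D$, so $0\le g\le u_{D'}$
and $g$ is small. By \eqref{eq:danger} we have
$g\le\alpha Tg+\one_{\{x\}}$, and so $\|g\|\le2\sqrt d/\delta$ by
\eqref{eq:small}. As all degrees are at least $\gamma d$, the
Cauchy--Schwarz inequality gives $Tg(v)\le\|g\|/(\gamma d)$. Thus
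\begin{equation}\label{eq:change}
g(v)\le\alpha Tg(v)\le\frac{3}{\gamma\delta\sqrt d}
\le\frac{\delta}{10(b+1)}\qquad\text{for all } v\ne x .
\end{equation}

\step{Step 4} Let $D$ be the set of used vertices other than the runner's
current vertex $v$. She ensures that $u_D(v)\le1/2$ whenever it is her
turn. She starts at a vertex of danger $0$. It exists because $u_D$ is
small, and it is free because $u_D\ge1-\theta>1/2$ on $D$. By
\eqref{eq:change}, the condition holds at her next turn.

Now suppose that $u_D(v)\le1/2$. By \eqref{eq:danger},
\[
Tu_D(v)\le\frac{1/2+\theta}{\alpha}\le\frac12-\frac{\delta}{10}.
\]
So some neighbor $w$ has danger at most $1/2-\delta/10$. It is free, and
she moves there. Until her next turn, $D$ gains $v$ and at most $b$
further vertices, all different from $w$. By \eqref{eq:change}, the
danger of $w$ is then at most $1/2$.
\end{proof}

\subsection{Expanders of Large Girth}

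On cubic graphs a devil of bias $1$ wins quickly, by
Example~\ref{ex:steer}. But a Tron opponent has to walk, and without
short cycles he cannot threaten both branches of a fork. We exploit this
after contracting small trees, a familiar way to trade girth for degree
\cite{Tho}. In the next theorem the opponent may use all of $G$, whose
degrees are unrestricted.

\begin{theorem}\label{thm:girth}
For every integer $\Delta\ge3$ and every $0<\gamma\le1/2$ there are $g$
and $\sigma>0$ with the following property. Let $G$ contain a
$(\Delta,\gamma)$-expander $H$ with $N$ vertices, none of which lies on a
cycle of $G$ of length at most $g$. Then both players secure $\sigma N$
vertices in Tron on $G$.
\end{theorem}

\begin{proof}
For an integer $r$ put
\[
s=\lfloor(1+\gamma)^r\rfloor,\qquad\ell=8r+1,\qquad b=\ell+1,\qquad
g=5\ell .
\]
Since $s$ grows exponentially, we can fix $r$ so that
Theorem~\ref{thm:degree} applies with bias $b$ to
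$(\Delta^2s,\gamma/\Delta)$-expanders. By making $\sigma$ small, we may
assume that $N$ is large.

\step{Cells} A ball in $H$ with at most $\gamma N$ vertices grows by a
factor of at least $1+\gamma$ when its radius grows by one. So every ball
of radius $r$ has at least $s$ vertices. Choose a maximal set of centers
at pairwise distance more than $2r$ in $H$, and grow a breadth-first
forest from them. This partitions $H$ into trees of diameter at most
$4r$, each containing the ball of radius $r$ about its center.

A tree of maximum degree at most $\Delta$ with more than $\Delta s$
vertices has an edge with at least $s$ vertices on either side.
Otherwise, directing each edge towards its larger side, we would find a
vertex all of whose branches have fewer than $s$ vertices. By cutting
such edges repeatedly, we partition $H$ into trees of diameter at most
$4r$ with between $s$ and $\Delta s$ vertices. We call them \emph{cells}.

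Let $Q$ be the graph on the cells in which two cells are adjacent if an
edge of $H$ joins them. This edge is unique, because $g\ge8r+2$. The
graph $Q$ has between $N/(\Delta s)$ and $N/s$ vertices and maximum
degree at most $\Delta^2s$. A set $S$ of at most $(\gamma/\Delta)|V(Q)|$
cells covers at most $\gamma N$ vertices, so at least $\gamma\Delta s|S|$
edges leave it. Thus $Q$ is a $(\Delta^2s,\gamma/\Delta)$-expander.

\step{Rounds} Our player, whom we call she, simulates the escape game on
$Q$ with the strategy of Theorem~\ref{thm:degree}. In Tron she only
visits cells that she has taken in the simulation. At the beginning of a
round it is her turn in Tron, she stands at a vertex $z$, and she has
just taken a cell $C$ in the simulation. She has a route of at most
$4r+1$ edges from $z$ to a vertex $e$, the only vertex of the route in
$C$. Let $R$ consist of $C$ and this route without $z$. She maintains the
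following property.
\begin{enumerate}
\item[$(*)$] All vertices of $R$ are unvisited, and the opponent is at
distance more than $\ell$ from $R$ in $G-z$.
\end{enumerate}
She lets the devil delete all free cells that the opponent has visited.
There will be at most $\ell$ of them. Let $C_1$ be the answer of the
strategy, and let $C_2$ be its answer had the devil deleted $C_1$ as
well. These are distinct, entirely unvisited cells adjacent to $C$.

Let $x_i\in C$ be the end of the edge of $H$ to $C_i$. Let $z'$ be the
common vertex of the three paths between $e$, $x_1$ and $x_2$ in the tree
$C$. She walks through $e$ to $z'$, which takes at least one and at most
$\ell$ moves. The opponent replies by walking along a path $W$ with at
most $\ell$ edges. By $(*)$, this path misses $R$, so her walk is
possible.

Let $R_i$ consist of $C_i$ and the tree path from $z'$ to $x_i$ without
$z'$. The sets $R_1$ and $R_2$ are disjoint. Each contains a neighbor of
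$z'$ from which all its vertices can be reached inside it in at most
$\ell-1$ steps. Suppose that $W$ is within distance $\ell$ of both sets
in $G-z'$. Then these two neighbors are joined in $G-z'$ by a walk of
length at most $2(\ell-1)+3\ell$. So $z'$ lies on a cycle of length at
most $5\ell$, which is excluded.

Hence some $R_i$ is at distance more than $\ell$ from $W$ in $G-z'$. It
was unvisited at the beginning of the round, and neither player has
entered it. She adopts the version of the simulation in which she took
$C_i$. Then $(*)$ holds for $z'$ and $R_i$.

\step{Start} If our player is Bob, the devil first deletes the cell of
Alice's start vertex, if there is one. The strategy then chooses a cell
$C$. Our player determines $C_1$ and $C_2$ as above and starts at
$z'=x_1$. At her next turn the opponent has visited a path $W$ with at
most one edge, and the same argument establishes $(*)$.

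Each round uses at most $b+1$ cells and gains her at least one vertex. By
Theorem~\ref{thm:degree}, she can go on until a constant fraction of the
at least $N/(\Delta s)$ cells is used.
\end{proof}

We do not know whether the girth assumption can be dropped when $G=H$,
that is, whether the outcome is bounded on every family of expanders of
bounded degree.

\section{Random Graph Question}

We return to Miltzow's remark on random graphs. In $G(n,p)$ every edge is
present independently with probability $p$. We write whp for ``with
probability tending to $1$ as $n\to\infty$''. The golden ratio
$\varphi=(1+\sqrt5)/2$ appears in \cite{Mil} as the limiting outcome on
two disjoint long paths. We show that a subcritical random graph behaves
like that example.

\begin{theorem}\label{thm:random}
Let $G=G(n,c/n)$.
\begin{enumerate}
\item[(i)] For fixed $0<c<1$, the outcome tends to $\varphi$ in
probability.
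\item[(ii)] For fixed $c>1$ there is $\sigma>0$ such that whp both
players secure $\sigma n$ vertices. So whp the outcome lies between
$\sigma$ and $1/\sigma$.
\item[(iii)] For $3\le c=c(n)\le n$, whp both players secure
$\big(\frac12-\frac{14\ln c}{c}\big)n$ vertices, on $G$ and on every
graph obtained from $G$ by adding edges. So for large $c$ the outcome is
whp $1+O(\ln c/c)$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of (iii)]
Let $m=\lceil3n\ln c/c\rceil$, so that $3\ln n\le m\le4n\ln c/c$. The
probability that $G$ is not $m$-joined is at most
\[
\binom nm^2e^{-cm^2/n}\le\Big(\big(en/m\big)^2c^{-3}\Big)^m
\le c^{-m}=o(1).
\]
Adding edges preserves joinedness. Now apply Theorem~\ref{thm:joined}.
\end{proof}

\begin{proof}[Proof of (ii)]
Krivelevich \cite[Corollary 1]{Kri} proved that there are constants
$\Delta$ and $\gamma_0>0$, depending on $c$, such that whp $G$ has a
subgraph $H$ with $N\ge\gamma_0n$ vertices and maximum degree at most
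$\Delta$ in which $|\Gamma_H(S)\setminus S|\ge\gamma_0|S|$ whenever
$|S|\le N/2$. We may take $\Delta\ge3$. Then $H$ is a
$(\Delta,\gamma)$-expander for $\gamma=\min(1/2,\gamma_0/\Delta)$.

Let $g$ be given by Theorem~\ref{thm:girth} for $\Delta$ and $\gamma/2$.
Let $Y$ be the set of vertices on cycles of $G$ of length at most $g$.
Its expected size is bounded, so whp $|Y|=o(n)$. Let $Z$ be a largest set
of at most $\gamma N$ vertices of $H-Y$ that is left by at most
$\gamma\Delta|Z|/2$ edges of $H-Y$. Expansion of $H$ gives
$\gamma\Delta|Z|\le\gamma\Delta|Z|/2+\Delta|Y|$, so $|Z|=o(n)$. By the
maximality of $Z$, the graph $H-Y-Z$ is a $(\Delta,\gamma/2)$-expander.
Theorem~\ref{thm:girth} applies to it.
\end{proof}

\begin{proof}[Proof of (i)]
Let $L=\ln n/\ln(1/c)$, fix a small $\varepsilon>0$, and put
$k=\lfloor(1-\varepsilon)L\rfloor$. Whp $G$ has the following properties.
\begin{enumerate}
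\item[q1] All components have $O(\log n)$ vertices, and those containing
a cycle have at most $\ln\ln n$ vertices.
\item[q2] Every subtree with at most four leaves has at most
$(1+\varepsilon)L$ vertices.
\item[q3] At least two components contain a path with $k$ vertices.
\end{enumerate}
Property q1 is classical \cite[Chapter 5]{Bol}. For q2 it suffices to
exclude such trees with exactly $j=\lfloor(1+\varepsilon)L\rfloor+1$
vertices. There are $j^{O(1)}$ isomorphism types, so their expected
number is at most $j^{O(1)}nc^{j-1}=o(1)$.

For q3 we count directed paths with $k$ vertices. Their expected number
is $\mu=(1-o(1))nc^{k-1}\ge(1-o(1))n^{\varepsilon}$. A fixed path shares
$j$ edges, forming $t\ge1$ segments, with at most $(2k^3)^tn^{k-j-t}$
paths of the complete graph. So the variance is at most
\[
\mu\sum_{1\le t\le j<k}(2k^3)^t\,n^{1-t}c^{k-1-j}\le\mu k^{O(1)}=o(\mu^2).
\]
Thus whp there are at least $n^\varepsilon/2$ such paths. By q1, a single
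component contains only $O(\log^2n)$ of them. This proves q3.

We first give a strategy for Bob. Recall that $1-1/\varphi=1/\varphi^2$.
Let Alice start at $v$, and let $a$ be the number of vertices of a
longest path starting at $v$.

\step{Case 1} $a\le L/\varphi$. By q3, Bob can traverse a path with $k$
vertices in another component. So
$\cB/\cA\ge k/a\ge\varphi-O(\varepsilon)$.

\step{Case 2} $a>L/\varphi$. The component of $v$ is a tree by q1. Bob
starts at the second vertex of that longest path and follows it, scoring
$a-1$. The paths of the two players together form a path. By q2, Alice
scores at most $(1+\varepsilon)L-a+1$, and again
$\cB/\cA\ge\varphi-O(\varepsilon)$.

\medskip
Now we give a strategy for Alice. She picks a path $\pi$ with $k$
vertices, which lies in a tree component. She starts at a vertex $v$ that
has $a=\lceil k/\varphi\rceil$ vertices of $\pi$ on one side. Let $F$ be
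the component of $G-v$ containing this side.

\step{Case 3} Bob starts outside $F$. Alice follows $\pi$ into $F$ and
scores more than $a$. Bob scores at most $(1+\varepsilon)L$ by q2.

\step{Case 4} Bob starts in $F$. Alice follows $\pi$ in the other
direction and scores at least $k-a$. Bob's path and $\pi$, together with
the path connecting them if they are disjoint, form a tree with at most
four leaves. By q2, Bob visits at most $2\varepsilon L+1$ vertices
outside $\pi$. So he scores at most $a+2\varepsilon L+1$.

\medskip
In both cases $\cB/\cA\le\varphi+O(\varepsilon)$. As $\varepsilon$ was
arbitrary, the claim follows.
\end{proof}

Part (iii) also shows that visages are fragile. For every
$\varepsilon>0$, adding $O_\varepsilon(n)$ random edges to any given
graph whp brings its outcome within $\varepsilon$ of $1$. We leave open
whether the outcome of $G(n,c/n)$ tends to $1$ for every fixed $c>1$.

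\end{document}
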